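# MULTIPLICATIVE CENSORING: EXACT MINIMAX DENSITY ESTIMATION UNDER MANY LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $(0,1)$ is estimated from multiplicatively censored observations. It belongs to one of the Bessel or sine ellipsoids of Andersen and Hansen, with smoothness $\alpha>0$ and strictly feasible constraints. The loss is integrated square error with a weight $w$. Put $p=1+3/(2\alpha)$. For every $w\in L^p$ we determine the minimax risk up to a factor $1+o(1)$. For each of the two bases we construct one estimator, which depends on neither the parameters of the class nor the loss, and which attains this risk for every $w$ such that $w^p\log(e+w)$ is integrable. Under any weaker growth condition on the weights, no estimator attains even the optimal rate for all of them. For power weights, deterministic monotone spectral filters miss the minimax constant by an explicit factor.

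**Key words.** Multiplicative censoring; singular value decomposition; weighted loss; Pinsker constant; adaptation; Orlicz class

**AMS subject classifications.** Primary, 62G07; Secondary, 62C20, 62G20

## 1. Introduction.

Let $X_1,\dots,X_n$ have an unknown density $f$ on $(0,1)$, and let $U_1,\dots,U_n$ be uniform on $(0,1)$, all independent. Only the products $Y_i=X_iU_i$ are recorded. Their density is

$$g(y)=\int_y^1\frac{f(x)}{x}\,dx .$$

This is the multiplicative censoring model of Vardi [21]. In its application to renewal processes, $Y_i$ is a forward recurrence time and the waiting time density is proportional to $f(x)/x$. One user may therefore measure the error in $f$, another the error in $f(x)/x$, and a third the error over a limited range of times. All three use a weighted square error. We ask whether one reconstruction can be optimal for all of them.

Andersen and Hansen [3] gave two singular value decompositions (SVD) for this problem, one in Bessel functions and one in sines. For spectral cutoff on the associated ellipsoids, with known smoothness $\alpha>1$, their Propositions 4.1 and 4.2 rest on a risk bound of order $n^{-2\alpha/(2\alpha+3)}$ in $L^2(dx/x)$. They left the lower bound open. Later work has used wavelets [1], kernels [9], Laguerre series [5] and the Mellin transform [6, 7]. In particular, Brenner Miguel, Comte and Johannes [7] obtain the minimax rate adaptively over Mellin–Sobolev classes, in a fixed weighted norm. These results give orders of convergence rather than exact risks.

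Exact risks on ellipsoids go back to Pinsker [19]. They are attained adaptively by blockwise shrinkage, both in direct problems [13] and in inverse problems whose loss is diagonal in the singular basis [11]. The closest results we know on several losses at once are the following. Matsuda [17] adapts exactly to a matrix that weights the components of a vector-valued signal. Schmidt-Hieber [20] attains the rates for all $L^s$ losses in regression. Cai and Low [10] determine rates of adaptation on shrinking intervals. A weight that varies in space raises a different difficulty, since it is not diagonal in the singular basis.

Put $p=1+3/(2\alpha)$ and $\psi_n=n^{-2\alpha/(2\alpha+3)}$. We work with either basis and any $\alpha>0$, and assume that some density satisfies the constraints of the class strictly. Weights are written in the coordinate of Section 2. Our results are as follows.

1. For every $w\in L^p$ the minimax risk is $(\Gamma(w)+o(1))\psi_n$, with $\Gamma$ given by (2.8) (Proposition 4.3).
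2. One estimator, which uses only the data and the basis, attains this risk for **every** $w$ with $\int w^p\log(e+w)<\infty$ (Proposition 4.2). This is the main result.
3. The growth condition $w^p\log w$ cannot be weakened, even if the class is known and only the rate is required (Proposition 5.1).
4. For the loss used in [3], spectral cutoff misses the minimax constant in both bases. In the sine basis every deterministic monotone filter misses it (Proposition 6.1).

Several ideas in the proofs are borrowed. Blockwise shrinkage comes from [13, 11], and the quadratic partition of unity from the IMS localization formula [12]. Constraining an estimate to a confidence set is an idea found in [18]. The lower bounds use local Pinsker priors [15], the van Trees inequality as in [4], and a constrained risk argument as in [8, 10].

Section 2 puts the two decompositions in a common form. In Section 3 we localize them and define the estimator, and Section 4 gives its exact risk. Section 5 shows that the condition on the weight is necessary, and Section 6 treats spectral filters. Section 7 lists what remains open.

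## 2. General theory.

**2.1. The two decompositions.** Let $d=1$ in the sine case and $d=2$ in the Bessel case. Put $x=t^d$, $\rho(t)=dt^{d-1}$, $T_i=Y_i^{1/d}$ and

$$u(t)=\sqrt{\rho(t)}\,\frac{f(t^d)}{t},\qquad G(t)=g(t^d)=d\int_t^1u\rho^{-1/2}.$$

Then $T_i$ has density $\rho G$. The function $G$ is nonincreasing and $G(0)=\int f\,dx/x\ge1$. Norms and inner products refer to Lebesgue measure $dt$ on $(0,1)$. The singular systems of [3, Section 3] become

$$d=1:\quad \phi_j=\sqrt2\sin z_jt,\quad \gamma_j=\sqrt2\cos z_jt,\quad z_j=(j-\tfrac12)\pi,$$

$$d=2:\quad \phi_j=\frac{\sqrt{2t}\,J_1(z_jt)}{|J_1(z_j)|},\quad \gamma_j=\frac{\sqrt{2t}\,J_0(z_jt)}{|J_1(z_j)|},$$

where in the second case $z_j$ is the $j$th positive zero of $J_0$. Both $(\phi_j)$ and $(\gamma_j)$ are orthonormal bases, and $\phi_1>0$ on $(0,1]$. Set

$$\omega=\frac{d-1}{2t},\qquad Dv=\frac{v'+\omega v}{d},\qquad D^*v=-\frac{v'-\omega v}{d}.$$

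Then $u=D^*(\sqrt\rho\,G)$ and

$$D\phi_j=\frac{z_j}d\gamma_j,\qquad D^*\gamma_j=\frac{z_j}d\phi_j,\qquad \phi_j(0)=\gamma_j(1)=0. \tag{2.1}$$

We write $c$ for positive constants that may change from line to line. The standard expansions [2, Chapter 9] give $z_j=\pi j-\pi/(2d)+O(1/j)$ and

$$|\phi_j|+|\gamma_j|\le c\min(1,\sqrt{j\rho}),\qquad |\phi_j'|\le cj. \tag{2.2}$$

They also show that $\gamma_j^2-1$ and $1-\phi_j^2$ both equal $\cos(2z_jt-(d-1)\pi/2)+O(1/(jt))$. Hence, for $F\in L^1$ and $0<t<1$,

$$\sup_s\Big|\int_0^s(\gamma_j^2-1)\Big|\le cj^{-1/2},\qquad \int F\phi_j^2\to\int F,\qquad \frac1r\sum_{j\le r}\phi_j(t)^2\to1. \tag{2.3}$$

Interpolation between $L^2$ and $L^\infty$ gives

$$\|v\|_m\le cb^{1/2-1/m}\|v\|_2\qquad\text{for } v\in\operatorname{span}(\phi_1,\dots,\phi_b),\quad 2\le m\le\infty. \tag{2.4}$$

Let $v$ be a finite combination of the $\phi_j$, multiplied by a smooth function. Since $\sqrt\rho\,Dv=(\sqrt\rho\,v)'/d$, integration by parts shows that

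$$\bar u[v]=\frac1n\sum_{i=1}^n\frac{Dv}{\sqrt\rho}(T_i)\quad\text{satisfies}\quad \mathbf E\,\bar u[v]=\langle u,v\rangle,\quad \operatorname{Var}\bar u[v]\le\frac1n\int G\,(Dv)^2. \tag{2.5}$$

**2.2. The class and the risk.** Write $\theta_j=\langle u,\phi_j\rangle$ and $|u|_\alpha^2=\sum_j(1+j)^{2\alpha}\theta_j^2$. For $\alpha,C>0$ and $0<M\le\infty$ let

$$\mathcal U=\Big\{u\ge0:\ \int\rho G=1,\ |u|_\alpha^2\le C,\ G(0)\le M\Big\}.$$

This is the set of densities in Proposition 4.1 of [3] when $d=2$, and in Proposition 4.2 of [3] when $d=1$ and $M=\infty$.

**Standing assumption.** Some $u\in\mathcal U$ has $|u|_\alpha^2<C$ and $G(0)<M$.

Throughout, $p=1+3/(2\alpha)$, and $q=1+2\alpha/3$ is the conjugate exponent. We put $N=n^{1/(2\alpha+3)}$, so that $\psi_n=N^{-2\alpha}=N^3/n$.

By (2.2) the series $G=\sum_j\theta_j(d/z_j)\gamma_j/\sqrt\rho$ converges uniformly in $t$ and in $u\in\mathcal U$. Thus $\mathcal U$ is convex and compact in $L^2$, and $u\mapsto G$ is continuous from $\mathcal U$ to $C[0,1]$. In particular the functions $G$ are bounded and equicontinuous even when $M=\infty$. Applying (2.4) to dyadic ranges of indices shows that $\mathcal U$ is bounded in $L^{2q}$, because $1/2-1/(2q)<\alpha$.

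A *weight* is a measurable function $w\ge0$. The maximum risk of an estimator is

$$R(\hat u,w)=\sup_{u\in\mathcal U}\mathbf E\int_0^1w(\hat u-u)^2\,dt=\sup_{u\in\mathcal U}\mathbf E\int_0^1\frac{w(x^{1/d})}{x^{2/d}}(\hat f-f)^2\,dx.$$

The loss of [3] corresponds to $w=t^{2-d}$, and ordinary integrated square error for $f$ to $w=t^2$. Let

$$\beta=\frac{\pi^2\alpha}{d^2(\alpha+3)(2\alpha+3)}.$$

Direct integration gives

$$\frac{\pi^2}{d^2}\int_0^1s^2(1-s^\alpha)\,h(s)\,ds=\beta,\ \ q\beta,\ \ (q-1)\beta\qquad\text{for } h(s)=s^\alpha,\ \ 1,\ \ 1-s^\alpha, \tag{2.6}$$

respectively. By the weighted arithmetic–geometric mean inequality, for $\Delta,W\ge0$,

$$\inf_{a>0}\{\Delta a^{-2\alpha}+(q-1)\beta Wa^3\}=q\Delta^{1/q}(\beta W)^{1/p}. \tag{2.7}$$

The minimax constant will be

$$\boxed{\ \Gamma(w)=q\sup_{u\in\mathcal U}\big(C-|u|_\alpha^2\big)^{1/q}\Big(\beta\int_0^1w^pG\,dt\Big)^{1/p}\ } \tag{2.8}$$

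with the convention $0\cdot\infty=0$. It is monotone in $w$, and $|\Gamma(w)-\Gamma(w')|\le c\|w-w'\|_p$ on $L^p$.

Call $u_0\in\mathcal U$ *interior* if $|u_0|_\alpha^2<C$ and $u_0$ is bounded away from zero on compact subsets of $(0,1)$. To obtain such an element, mix the one in the standing assumption with a small share of the density proportional to $\phi_1$. A mixture that gives positive share to an interior element is again interior. For bounded $w$, the supremum in (2.8) may therefore be taken over interior elements.

**2.3. Two inequalities.** Besides the inequalities of Bernstein and Hoeffding we use the following two.

The first is Talagrand's inequality, in Massart's form [16]. Let $Z=\sup_a|\sum_iV_i(a)|$, where the $V_i$ are independent centred processes on a countable set. Suppose $|V_i(a)|\le U$ and $\sum_i\operatorname{Var}V_i(a)\le\sigma^2$. Then, for $\epsilon,x>0$,

$$\mathbf P\big\{Z>(1+\epsilon)\mathbf EZ+c_\epsilon(\sigma\sqrt x+Ux)\big\}\le e^{-x}, \tag{2.9}$$

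where $c_\epsilon$ depends only on $\epsilon$.

The second is the van Trees inequality [14]. Consider a smooth parametric model with Fisher information $I(\vartheta)$. Give the coordinates of $\vartheta$ independent priors, with compactly supported $C^1$ densities and Fisher informations $F_j$. For any vectors $\ell,h$ and any estimator from $n$ observations,

$$\mathbf E(\hat\ell-\ell^\top\vartheta)^2\ge\frac{(h^\top\ell)^2}{n\,\mathbf E\,h^\top I(\vartheta)h+\sum_jh_j^2F_j}. \tag{2.10}$$

## 3. Localized SVD of the operator.

**3.1. Multiplication by a window.** We first show that multiplication by a smooth function is almost diagonal in the singular basis. Let $\chi\in C^\infty[0,1]$ be constant on $[0,\delta]$ and on $[1-\delta,1]$, with $|\chi^{(r)}|\le c_r\delta^{-r}$ for all $r\ge0$. By (2.1),

$$(z_i\phi_j\gamma_i-z_j\phi_i\gamma_j)'=(z_j^2-z_i^2)\phi_i\phi_j,$$

and the function being differentiated vanishes at $0$ and $1$. For $i\ne j$ this gives

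$$|\langle\chi\phi_j,\phi_i\rangle|\le|z_i-z_j|^{-1}\max\Big(\Big|\int\chi'\phi_j\gamma_i\Big|,\Big|\int\chi'\phi_i\gamma_j\Big|\Big).$$

The functions $\Psi_j=\gamma_j+\mathrm i\phi_j$ satisfy $\Psi_j'=\mathrm iz_j\Psi_j+\omega\bar\Psi_j$. Let $F$ be one of the four products of $\Psi_i$ or $\bar\Psi_i$ with $\Psi_j$ or $\bar\Psi_j$. Then $F'=\mathrm i\nu F+\omega(F_1+F_2)$, where $F_1,F_2$ are such products too and $|\nu|\ge|z_i-z_j|\ge c|i-j|$. For smooth $h$ supported in $[\delta,1-\delta]$,

$$\int hF=-(\mathrm i\nu)^{-1}\Big\{\int h'F+\int h\omega(F_1+F_2)\Big\}.$$

On $[\delta,1]$ we have $|\omega^{(r)}|\le c_r\delta^{-r-1}$. Starting from $h=\chi'$, each use of this identity therefore gains a factor $c/(\delta|i-j|)$. We conclude that for every $A>0$

$$|\langle\chi\phi_j,\phi_i\rangle|\le c_A(1+\delta|i-j|)^{-A}. \tag{3.1}$$

Now fix a nonnegative $\chi\in C_c^\infty(-\frac34,\frac34)$ with $\sum_{k\in\mathbb Z}\chi(s-k)^2=1$. Let

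$$K=\lceil\log n\rceil,\qquad L=2^{\lceil\sqrt{\log n}\,\rceil}.$$

Thus $L=n^{o(1)}$, while $L$ eventually exceeds every power of $K$. For $k=0,\dots,K$ define

$$\chi_k(t)=\chi(Kt-k),\qquad I_k=\{t\in[0,1]:|Kt-k|\le\tfrac34\},\qquad \theta_{kj}=\langle\chi_ku,\phi_j\rangle.$$

Then $\sum_k\chi_k^2=1$, each point lies in at most two of the $I_k$, and (3.1) holds for $\chi_k$ with $\delta=1/(4K)$.

Fix $0<\epsilon<1/2$ and let $r\ge L$. Split the expansion of $u$ at the index $(1-\epsilon)r$. Use $\sum_k\|\chi_kv\|_2^2=\|v\|_2^2$ for the upper part, and (3.1) with $A$ large for the lower part. This gives

$$\sum_k\sum_{j>r}\theta_{kj}^2\le(1+\epsilon)\sum_{j>(1-\epsilon)r}\theta_j^2+c_\epsilon r^{-2\alpha-1}.$$

Integrate this inequality against $2\alpha r^{2\alpha-1}dr$ over $r>L$, and add $L^{2\alpha}$ times the case $r=L$. Since $\epsilon$ is arbitrary, we have the following.

**Lemma 3.1.** *Uniformly over $\mathcal U$,*

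$$\sum_k\sum_{j>L}j^{2\alpha}\theta_{kj}^2\le\sum_{j>L/2}j^{2\alpha}\theta_j^2+o(1).$$

**3.2. Estimation based on windowed expansions.** We take $n$ even, discarding one observation if necessary. For $l\ge0$ put

$$b_l=2^lL,\qquad \sigma_l^2=b_l^3/n,\qquad \tau_l=b_l(\log n)/\sqrt n.$$

*Band* $0$ is $\{1,\dots,L\}$, and band $l\ge1$ is $\{b_{l-1}+1,\dots,b_l\}$. Each band is cut into *blocks* of $L$ consecutive indices. Let $V_l$ be the span of the $\phi_j$ in band $l$, and let $u_{kl}$ be the projection of $\chi_ku$ on $V_l$. Only bands with $b_l\le J=\sqrt n/L$ are estimated.

*Step 1: shrinkage.* Fix a window $k$ and a block in band $l$. Let $y$ be the vector of empirical coefficients $y_{kj}=\bar u[\chi_k\phi_j]$ in the block. Let $y'$ and $y''$ be the same vector computed from the two halves of the sample, so that $y=(y'+y'')/2$. With $H=(\|y'\|+\|y''\|)/2$, put

$$\hat\lambda=\frac{(\langle y',y''\rangle-\tau_lH)_+}{\|y\|^2}\in[0,1],$$

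and $\hat\lambda=0$ if $y=0$. Let $\bar u_{kl}\in V_l$ have coefficients $y$ on each block, and let $\tilde u_{kl}\in V_l$ have coefficients $\hat\lambda y$.

*Step 2: projection.* Put

$$\|v\|_{k,m}=\Big(K\int_{I_k}|v|^m\Big)^{1/m},\qquad \hat M=1+n^{-1/2}\,\#\{i:Y_i\le n^{-1/2}\},$$

$$\varrho_{lm}=\sigma_l\big\{\sqrt m+(K/b_l)^{1/m}\sqrt{\log n}\big\}.$$

Let $\hat u_{kl}$ be the $L^2$ projection of $\tilde u_{kl}$ on the closed convex set

$$\mathcal C_{kl}=\big\{v\in V_l:\ \|v-\bar u_{kl}\|_{k,m}\le A_0\hat M^{1/2}\varrho_{lm}\ \text{ for } m=2,3,\dots\big\}.$$

The constant $A_0$ depends only on $\chi$ and $d$, and is fixed below. Put $\hat u_{kl}=0$ when $b_l>J$. The estimator is

$$\hat u_n=\sum_{k=0}^K\chi_k\sum_l\hat u_{kl}. \tag{3.2}$$

It involves none of $\alpha$, $C$, $M$ and $w$. Step 1 will give the exact constant. Step 2 prevents the error from concentrating on small sets, where the weight might be large.

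**3.3. An event of high probability.** Since $D(\chi_k\phi_j)=(z_j\chi_k\gamma_j+\chi_k'\phi_j)/d$, we have for $v\in V_l$, $j\le b_l$ and large $n$

$$\|D(\chi_kv)\|_2\le cb_l\|v\|_2,\qquad |D(\chi_k\phi_j)|\le cb_l^{3/2}\sqrt\rho. \tag{3.3}$$

Here $c$ depends only on $\chi$ and $d$.

Consider Step 1, and let $\theta$ be the true coefficient vector of the block. For a fixed unit vector $a$, the variable $\langle y'-\theta,a\rangle$ has variance at most $cG(0)b_l^2/n$. Its independent summands are bounded by $cb_l^{3/2}L^{1/2}/n\le cb_ln^{-3/4}$. Apply Bernstein's inequality, conditioning on the other half of the sample where needed. Outside an event of probability $O(e^{-c\log^2n})$, all windows and estimated blocks then satisfy

$$|\langle y'-\theta,y''\rangle|\le\tau_l\|y''\|,\quad |\langle y''-\theta,y'\rangle|\le\tau_l\|y'\|,\quad |\langle y-\theta,\theta\rangle|\le\tau_l\|\theta\|.$$

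We claim that these inequalities imply

$$\|\hat\lambda y-\theta\|^2\le\min\Big\{\|\theta\|^2,\ \min_{\lambda\ge0}\|\lambda y-\theta\|^2+16\tau_l^2\Big\}. \tag{3.4}$$

The first two give $|\langle y',y''\rangle-\langle y,\theta\rangle|\le\tau_lH$. If $\langle y,\theta\rangle\le0$, then $\hat\lambda=0$, which is the best nonnegative multiplier. Otherwise the best multiplier is $\lambda^*=\langle y,\theta\rangle/\|y\|^2$, and

$$0\le\lambda^*-\hat\lambda\le\min\{\lambda^*,\,2\tau_lH/\|y\|^2\},\qquad \|\hat\lambda y-\theta\|^2=\|\lambda^*y-\theta\|^2+(\lambda^*-\hat\lambda)^2\|y\|^2.$$

This proves the bound $\|\theta\|^2$. If $H\ge2\tau_l$, then $4\|y\|^2\ge2H^2-2\tau_lH\ge H^2$, so the last term is at most $16\tau_l^2$. If $H<2\tau_l$, the third inequality gives $\|\theta\|\le\|y\|+\tau_l\le3\tau_l$. In both cases (3.4) follows.

Consider Step 2. By equicontinuity and Bernstein's inequality, $G(0)\le\hat M\le G(0)+2$ outside an event of probability $O(e^{-c\sqrt n})$. Put $\xi=\bar u_{kl}-u_{kl}$. In the rest of this paragraph and the next two, $c$ depends only on $\chi$ and $d$. By (3.3), $\xi(t)$ has variance at most $cG(0)\sigma_l^2$, and its summands are bounded by $cb_l^{5/2}/n\le c\sigma_l/L$.

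For $m\le\log n$, the moment form of Bernstein's inequality gives $\mathbf E\|\xi\|_{k,m}\le c\sqrt{mG(0)}\,\sigma_l$. The norm $\|\xi\|_{k,m}$ is the supremum of $\langle\xi,a\rangle$ over functions $a$ supported in $I_k$ with $\|a\|_{m/(m-1)}\le K^{1/m}$. By the dual of (2.4), the projection of such an $a$ on $V_l$ has norm at most $cb_l^{1/2}(K/b_l)^{1/m}$. Hence

$$\operatorname{Var}\langle\xi,a\rangle\le cG(0)\sigma_l^2(K/b_l)^{2/m}.$$

Now (2.9) with $x=20\log n$ gives $\|\xi\|_{k,m}\le c\sqrt{G(0)}\,\varrho_{lm}$ with probability at least $1-n^{-20}$.

For $m>\log n$ the same bound follows from $\|\xi\|_\infty\le c\sqrt{G(0)\log n}\,\sigma_l$. This holds with probability at least $1-n^{-15}$, by Bernstein's inequality on a grid of mesh $n^{-3}$ and the deterministic bound $\|\xi'\|_\infty\le cn^2$. Fix $A_0$ larger than the constants in these two bounds.

With this choice, $u_{kl}\in\mathcal C_{kl}$ with high probability. Projection on a convex set does not increase the distance to a point of that set, so we obtain the next lemma.

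**Lemma 3.2.** *For large $n$ and every $u\in\mathcal U$ there is an event $\Omega_n$ of probability at least $1-n^{-10}$ on which the following holds for all windows and estimated bands. Every block satisfies (3.4), and*

$$\|\hat u_{kl}-u_{kl}\|_2\le\|\tilde u_{kl}-u_{kl}\|_2\le\|u_{kl}\|_2,\qquad \|\hat u_{kl}-u_{kl}\|_{k,m}\le c\varrho_{lm}\quad(m=2,3,\dots).$$

*Remark 3.1.* Since $\bar u_{kl}\in\mathcal C_{kl}$, we always have $\|\hat u_{kl}\|_2\le2\|\bar u_{kl}\|_2\le cn$. Hence $\|\hat u_n\|_\infty\le cn^2$. As $\mathcal U$ is bounded in $L^{2q}$, the complement of $\Omega_n$ contributes $O(n^{-6})$ to the risk for any $w\in L^p$.

## 4. Asymptotic properties of the estimator.

**4.1. The lower bound.** We need perturbations of $u$ that are localized in space and preserve the total mass. Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, and put

$$\eta_j=(d/z_j)^2D(\zeta\phi_j)=(d/z_j)(\zeta\gamma_j+z_j^{-1}\zeta'\phi_j),\qquad v_j=D^*\eta_j.$$

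Adding $v_j$ to $u$ adds $\eta_j/\sqrt\rho$ to $G$. This leaves $G(0)$ unchanged, and also $\int\rho G$, because $\sqrt\rho\,\eta_j$ is the derivative of a function of compact support. On open sets where $\zeta=1$ we have $v_j=\phi_j$. By (2.1) and (3.1),

$$\langle v_j,\phi_i\rangle=(z_i/z_j)^2\langle\zeta\phi_j,\phi_i\rangle=O\big((1+|i-j|)^{-A}\big)\quad\text{for every }A. \tag{4.1}$$

Thus the $v_j$ are uniformly bounded and $\|v_j-\zeta\phi_j\|_2\to0$. Dominated convergence with (2.3), and Young's convolution inequality, give respectively

$$j^{-2\alpha}|v_j|_\alpha^2\to\int\zeta^2,\qquad \Big|\sum_{j\le r}h_jv_j\Big|_\alpha\le cr^\alpha\Big(\sum_jh_j^2\Big)^{1/2}. \tag{4.2}$$

By orthonormality, for finite sums,

$$\Big\|\sum_{j\ge r}h_j\eta_j\Big\|_2^2\le(1+c/r)\sum_jh_j^2d^2/z_j^2. \tag{4.3}$$

Let $w$ be bounded and let $u_0$ be interior, with $\Delta=C-|u_0|_\alpha^2$. Take finitely many disjoint closed intervals $Q_k\subset(0,1)$, and put $G_k=\min_{Q_k}G_0>0$. Take numbers $a_k>0$ with

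$$\beta\sum_k|Q_k|G_ka_k^{3q}<\Delta. \tag{4.4}$$

Let $\zeta_k$ be supported in $Q_k$ and equal to one on an open interval $Q_k'$, and let $v_{kj}$ be the corresponding perturbations. Fix $0<\epsilon<1$ and put

$$N_k=a_kN,\qquad \varsigma_{kj}^2=\frac{z_j^2G_k}{d^2n},\qquad s_{kj}^2=\varsigma_{kj}^2\{(N_k/j)^\alpha-1\}.$$

Our prior is

$$u=u_0+v,\qquad v=\sum_k\ \sum_{\epsilon N_k\le j<N_k}s_{kj}\xi_{kj}v_{kj}.$$

The $\xi_{kj}$ are independent, with a compactly supported $C^1$ density of mean zero, variance one and Fisher information at most $1+\epsilon$. Since $s_{kj}\le cN/\sqrt n$, we have $\|G-G_0\|_\infty\le cN/\sqrt n\to0$ throughout the support of the prior. So $\rho G$ is always a probability density when $n$ is large.

We next check that the prior probability of $u\notin\mathcal U$ is smaller than every power of $1/n$.

- By (4.2), (2.6) and (4.4), $\limsup\mathbf E|v|_\alpha^2<\Delta$. By (4.2), inequality (2.9) applies to $|v|_\alpha$ with $\sigma$ and $U$ at most $cN^{1+\alpha}/\sqrt n=cN^{-1/2}$. Take $x=\log^2n$.
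- The cross term in $|u_0+v|_\alpha^2$ is a linear form in the $\xi_{kj}$ whose squared coefficients sum to $O(1/N)$. Hoeffding's inequality shows that it is negligible.
- For each $t$, $v(t)$ is such a form with squared coefficients summing to $O(\psi_n)$, and $\|v'\|_\infty$ is bounded by a power of $n$. Hoeffding's inequality on a grid shows that $\|v\|_\infty$ is small enough to keep $u\ge0$.

We may replace an estimator by zero whenever its weighted norm exceeds twice the supremum of that norm over $\mathcal U$, since this does not increase the loss on $\mathcal U$. The loss is then bounded by a power of $n$ on the support of the prior. Consequently the minimax risk is at least the Bayes risk minus $o(\psi_n)$.

Fix $t\in Q_k'$, where $u(t)=u_0(t)+\sum_js_{kj}\xi_{kj}\phi_j(t)$. Use the parameters $s_{kj}\xi_{kj}$ in (2.10). For a direction $h$ confined to the $k$th group, (4.3) gives

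$$n\,h^\top Ih=n\int\frac{(\sum_jh_j\eta_{kj})^2}{G}\le(1+o(1))\sum_j\frac{h_j^2}{\varsigma_{kj}^2}.$$

Optimizing over $h$, we find that for large $n$ the Bayes risk at $t$ is at least

$$\frac1{1+\epsilon}\sum_j\frac{\phi_j(t)^2}{\varsigma_{kj}^{-2}+s_{kj}^{-2}}=\frac1{1+\epsilon}\sum_j\phi_j(t)^2\varsigma_{kj}^2\{1-(j/N_k)^\alpha\}.$$

By (2.3), the last sum divided by $\psi_n$ tends to $G_ka_k^3(\pi/d)^2\int_\epsilon^1s^2(1-s^\alpha)\,ds$. Apply Fatou's lemma, let $\epsilon\downarrow0$, and let $Q_k'$ exhaust the interior of $Q_k$. By (2.6),

$$\liminf_n\psi_n^{-1}\inf_{\hat u}R(\hat u,w)\ge q\beta\sum_kG_ka_k^3\int_{Q_k}w.$$

Approximating by step functions, we may replace the right side by $q\beta\int wFG_0$, for any continuous $F\ge0$ of compact support with $\beta\int F^qG_0<\Delta$. By duality in $L^p(G_0\,dt)$, the supremum over $F$ is $q\Delta^{1/q}(\beta\int w^pG_0)^{1/p}$. Take the supremum over $u_0$. Unbounded weights follow by monotone convergence, and we have proved the following.

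**Proposition 4.1.** *For every weight $w$,*

$$\liminf_n\psi_n^{-1}\inf_{\hat u}R(\hat u,w)\ge\Gamma(w).$$

*In particular, the rate $\psi_n$ is unattainable if $w\notin L^p(0,b)$ for some $b<1$.*

**4.2. A bound that is uniform in the weight.** We show that on $\Omega_n$, for all weights simultaneously,

$$\int w(\hat u_n-u)^2\le c\psi_n\Big(1+\int w^p\log(e+w)\Big). \tag{4.5}$$

Write $\hat u_n-u=\sum_le_l$, where $e_l=\sum_k\chi_k(\hat u_{kl}-u_{kl})$, and put $r_l=b_l/N$. Then $\sigma_l^2=\psi_nr_l^3$, and by the Cauchy–Schwarz inequality

$$e_l^2\le\sum_k\mathbf 1_{I_k}(\hat u_{kl}-u_{kl})^2.$$

Lemmas 3.1 and 3.2 therefore give

$$\sum_{r_l>1}r_l^{2\alpha}\|e_l\|_2^2\le c\psi_n. \tag{4.6}$$

We also need higher moments of $e_l$, and there are three cases.

- If $\sqrt N\le b_l\le J$, then $(K/b_l)^{1/m}\sqrt{\log n}\le n^{-c/m}\sqrt{\log n}\le c\sqrt m$. Lemma 3.2 gives $\|e_l\|_m\le c\sqrt m\,\sigma_l$.
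- If $b_l<\sqrt N$, the same bound holds with an extra factor $\sqrt{\log n}$.
- If $b_l>J$, then (2.4) and Lemma 3.1 give $\|e_l\|_\infty^2\le cb_l^{1-2\alpha}\le c\sigma_l^2$. Here we use $J^{2+2\alpha}\ge n$ for large $n$.

Summing over $r_l\le1$ gives $\|\sum_{r_l\le1}e_l\|_{2q}^2\le c\psi_n$. By Hölder's inequality, these bands contribute at most $c\psi_n\|w\|_p$.

For $r_l>1$ put $\Xi_l=e_l/\sigma_l$. The moment bounds give a constant $c_1$ with $\int\exp(\Xi_l^2/c_1)\le2$ for all such $l$. At a point where $w>0$, split the bands at $S=w^{1/(2\alpha)}$. The Cauchy–Schwarz inequality with geometric weights gives

$$\Big(\sum_{r_l>1}|e_l|\Big)^2\le c\sum_{1<r_l\le S}\frac S{r_l}e_l^2+c\sum_{r_l>\max(1,S)}\Big(\frac{r_l}S\Big)^{2\alpha}e_l^2.$$

Since $w=S^{2\alpha}$ and $wS^3=w^p$, it follows that

$$w\Big(\sum_{r_l>1}|e_l|\Big)^2\le c\psi_n\sum_{1<r_l\le S}\Big(\frac{r_l}S\Big)^2w^p\,\Xi_l^2+c\sum_{r_l>1}r_l^{2\alpha}e_l^2. \tag{4.7}$$

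The integral of the second sum is bounded by (4.6). In the first sum $w\ge r_l^{2\alpha}>1$. The elementary inequality $y\le\log A+e^y/A$, with $A=w^{p+1}$, gives

$$w^p\,\Xi_l^2/c_1\le(p+1)w^p\log w+r_l^{-2\alpha}\exp(\Xi_l^2/c_1).$$

Both $\sum_{r_l\le S}(r_l/S)^2$ and $\sum_{r_l>1}r_l^{-2\alpha}$ are bounded. Integrating (4.7) proves (4.5).

**4.3. The exact risk.** Suppose first that $w$ is continuous and positive on $[0,1]$. Choose $u_n\in\mathcal U$ at which the risk of $\hat u_n$ is within $o(\psi_n)$ of its supremum. Pass to a subsequence along which the upper limit of the normalized risk is attained and $u_n\to u_*$ in $L^2$. Then $G_n\to G_*$ uniformly. Each fixed coefficient of $u_n$ converges, so Lemma 3.1 gives

$$\limsup_n\sum_k\sum_{j>L}j^{2\alpha}\theta_{kj}^2\le\Delta:=C-|u_*|_\alpha^2, \tag{4.8}$$

where the $\theta_{kj}$ now belong to $u_n$.

Fix $a>0$ and put $w_k=\max_{I_k}w$ and $N_k=aNw_k^{1/(2\alpha)}$. On the block $\{j_0+1,\dots,j_0+L\}$ define the deterministic multiplier

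$$\lambda_{kj}=\{1-(j_0/N_k)^\alpha\}_+.$$

For large $n$ it vanishes on all bands that are not estimated. On $\Omega_n$, Lemma 3.2 and (3.4) give

$$\int w(\hat u_n-u_n)^2\le\sum_kw_k\sum_l\|\hat u_{kl}-u_{kl}\|_2^2\le\sum_kw_k\sum_j(\lambda_{kj}y_{kj}-\theta_{kj})^2+o(\psi_n).$$

Indeed, the term $16\tau_l^2$ is needed only where $\lambda_{kj}>0$. There are $O(KN/L)$ such blocks, and their total contribution is $O(\psi_n(\log n)^3/L)$.

Take expectations and use Remark 3.1. We have $\lambda_{kj}=1$ for $j\le L$, and $w_k(1-\lambda_{kj})^2\le(j/aN)^{2\alpha}$ for all $j$. By (4.8), the squared bias terms sum to at most $\psi_n(\Delta a^{-2\alpha}+o(1))$.

The functions $G_n\chi_k^2$ have uniformly bounded variation, so (2.3) and (2.5) give

$$n\operatorname{Var}y_{kj}\le\frac{z_j^2}{d^2}\Big\{\int G_n\chi_k^2+O\Big(j^{-1/2}+\frac Kj+\frac{K^2}{j^2}\Big)\Big\}.$$

The remainders, summed over $k$ and over $j\le cN$, contribute $o(\psi_n)$ to the risk. By (2.6), the variance terms therefore sum to at most

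$$\frac{(q-1)\beta+o(1)}n\sum_kw_kN_k^3\int G_n\chi_k^2+o(\psi_n)=\psi_n\Big\{(q-1)\beta a^3\int w^pG_*+o(1)\Big\}.$$

Minimizing over $a$ by (2.7), we get $\limsup\psi_n^{-1}R(\hat u_n,w)\le\Gamma(w)$.

Now let $w^p\log(e+w)$ be integrable, and let $\epsilon>0$. By truncation and Lusin's theorem there is a continuous $w_0>0$ such that $w_1=|w-w_0|/\epsilon$ satisfies $\int w_1^p\log(e+w_1)\le1$. By (4.5) and Remark 3.1, for large $n$,

$$R(\hat u_n,w)\le R(\hat u_n,w_0)+c\epsilon\psi_n.$$

Also $\Gamma(w_0)\le\Gamma(w)+c\epsilon$. Together with Proposition 4.1, this proves the main result.

**Proposition 4.2.** *Let $d\in\{1,2\}$ and let $\hat u_n$ be the estimator (3.2). For all $\alpha>0$, $C$ and $M$ satisfying the standing assumption, and for every weight with $\int_0^1w^p\log(e+w)\,dt<\infty$,*

$$\lim_{n\to\infty}n^{2\alpha/(2\alpha+3)}R(\hat u_n,w)=\lim_{n\to\infty}n^{2\alpha/(2\alpha+3)}\inf_{\hat u}R(\hat u,w)=\Gamma(w).$$

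The logarithm is not needed if the estimator may depend on $w$ and $\alpha$. Let $w\in L^p$, fix $a,s>0$, and use $\hat u_n$ on the set $\{w\le s\}$. By Proposition 4.2 the risk on this set is at most $\psi_n(\Gamma(w)+o(1))$.

At a point $t$ with $w(t)>s$ use instead $\sum_{j\le b(t)}\bar u[\phi_j]\phi_j(t)$, where $b(t)$ is the least power of two above $aNw(t)^{1/(2\alpha)}$. Grouping the points by the value of $b(t)$, we bound the weighted squared bias by

$$(aN)^{-2\alpha}\sum_{i\ge0}2^{2\alpha i}\sum_{j>2^i}\theta_j^2\le ca^{-2\alpha}\psi_n.$$

By (2.5) the variance at $t$ is at most $cb(t)^3/n$. For large $n$ its weighted integral is at most $ca^3\psi_n\int_{\{w>s\}}w^p$. Taking first $a$ and then $s$ large gives the following.

**Proposition 4.3.** *For every weight $w\in L^p(0,1)$, $\ \psi_n^{-1}\inf_{\hat u}R(\hat u,w)\to\Gamma(w)<\infty$.*

## 5. Limits to adaptation in the weight.

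We show that the logarithm in Proposition 4.2 is exactly the cost of not knowing the loss. Let $\check u_n$ be any sequence of estimators with $R(\check u_n,1)\le C_1\psi_n$ for large $n$. We claim that for every small $\kappa>0$ and all $n\ge n(\kappa)$ there is a set $E\subset(0,1)$ with

$$|E|\le\kappa,\qquad R(\check u_n,\mathbf 1_E)\ge c\psi_n\{\kappa\log(1/\kappa)\}^{1/p}, \tag{5.1}$$

where $c$ does not depend on $\kappa$.

Fix an interior $u_0$ and a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$. Divide $[\frac13,\frac23]$ into $m$ cells $Q_i=[t_i,t_i+\delta]$, where $\delta=1/(3m)$. For small constants $\epsilon_1,\epsilon_2$ take

$$m=\Big\lceil\frac1{\epsilon_2}\Big(\frac n{\kappa\log(1/\kappa)}\Big)^{1/(2\alpha+3)}\Big\rceil,\qquad h^2=\frac{\epsilon_1\delta^{2\alpha}}\kappa\asymp\psi_n\kappa^{-1/q}\{\log(1/\kappa)\}^{1/p}.$$

In this section put

$$v_i=D^*\big\{h\delta\rho^{-1/2}\varphi((\,\cdot-t_i)/\delta)\big\},\qquad u_S=u_0+\sum_{i\in S}v_i.$$

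Adding $v_i$ changes the density of the observations by $h\delta\varphi((t-t_i)/\delta)$. For large $n$ we have $\|v_i\|_\infty\le ch$ and $\|v_i\|_2^2\asymp h^2\delta$.

Let $|S|\le k=\lfloor\kappa m\rfloor$. The supports of the $v_i$ are disjoint, so for each integer $r\ge0$

$$\|(D^*D)^r(u_S-u_0)\|_2^2\le c_rh^2\kappa\delta^{-4r}.$$

By (2.1) and Hölder's inequality for the coefficients, $|u_S-u_0|_\alpha^2\le ch^2\kappa\delta^{-2\alpha}=c\epsilon_1$. Since $h\to0$, we get $u_S\in\mathcal U$ when $\epsilon_1$ is small and $n$ is large.

Let $A_i$ be the event $\|\check u_n-u_0\|_{L^2(Q_i)}\ge\|v_i\|_2/2$. Choose $S$ uniformly among the sets of size $k$, choose $i$ uniformly in $S$, and put $S'=S\setminus\{i\}$. Given $S'$, the index $i$ is uniform on the remaining cells, of which there are at least $m/2$. The assumed risk bound at $u_{S'}$ therefore shows that the average of $\mathbf P_{S'}(A_i)$ is at most

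$$cC_1\psi_n/h^2\le cC_1\kappa^{1/q}.$$

The likelihood ratio of $\mathbf P_S$ to $\mathbf P_{S'}$ has second moment at most $\exp(cnh^2\delta^3)$. This is at most $\kappa^{-1/(2q)}$ when $\epsilon_2$ is small. By the Cauchy–Schwarz inequality, the average of $\mathbf P_S(A_i)^2$ is at most $cC_1\kappa^{1/(2q)}$, which is below $1/4$ for small $\kappa$.

Hence some $S$ has $\sum_{i\in S}\mathbf P_S(A_i^c)\ge k/2$. On $A_i^c$ the loss on $Q_i$ under $u_S$ is at least $\|v_i\|_2^2/4$. The set $E=\bigcup_{i\in S}Q_i$ thus carries a risk of at least $ckh^2\delta\ge c\kappa h^2$, which proves (5.1).

Now let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{s\to\infty}\Phi(s)/(s^p\log s)=0$. Choose $s_i\to\infty$ such that $\Phi(s_i)+s_i^p\le4^{-i}s_i^p\log s_i$, and put

$$\kappa_i=\frac{2^{-i}}{\Phi(s_i)+s_i^p}.$$

Then $s_i^p\kappa_i\log(1/\kappa_i)\ge2^i$. For large $i$ take sample sizes $n_i\to\infty$ and sets $E_i$ as in (5.1), and define $w=\sup_is_i\mathbf 1_{E_i}$. This weight is finite almost everywhere and $\int(\Phi(w)+w^p)<\infty$. However,

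$$R(\check u_{n_i},w)\ge c\,2^{i/p}\psi_{n_i}.$$

If $R(\check u_n,1)/\psi_n$ is unbounded, the weight $w=1$ is already a counterexample. Combining this with Proposition 4.2 gives the following characterization.

**Proposition 5.1.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\mathcal W$ be the set of weights $w\in L^p$ with $\int\Phi(w)<\infty$. The following are equivalent.*

*(a) $\liminf_{s\to\infty}\Phi(s)/(s^p\log s)>0$.*

*(b) One sequence of estimators has $R(\check u_n,w)/\psi_n\to\Gamma(w)$ for every $w\in\mathcal W$.*

*(c) One sequence of estimators, possibly depending on $\alpha$, $C$ and $M$, has $R(\check u_n,w)=O(\psi_n)$ for every $w\in\mathcal W$.*

## 6. Comparison with spectral filters.

A *monotone filter* is an estimator

$$\hat u_n^\lambda=\sum_j\lambda_{nj}\,\bar u[\phi_j]\,\phi_j$$

with deterministic $1\ge\lambda_{n1}\ge\lambda_{n2}\ge\dots\ge0$ and $\sum_jj^2\lambda_{nj}^2<\infty$. Spectral cutoff, Tikhonov regularization and Pinsker's weights are of this form. Write $\lambda v=\sum_i\lambda_{ni}\langle v,\phi_i\rangle\phi_i$.

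Let $w$ be bounded and not zero almost everywhere. Pass to a subsequence attaining the lower limit of the normalized risk. By Helly's theorem we may assume that $\lambda_{n,\lceil sN\rceil}\to\Lambda(s)$ at the continuity points of a nonincreasing function $\Lambda$.

Fix such a point $s>0$ and an interior $u_0$, with $\Delta=C-|u_0|_\alpha^2$. Let $v_j$ be as in Section 4.1, with $j=\lceil sN\rceil$, and let $h^2\int\zeta^2<\Delta$. By (4.1) and (4.2), both functions $u_0\pm hj^{-\alpha}v_j$ lie in $\mathcal U$ for large $n$, and $\|\lambda v_j-\Lambda(s)v_j\|_2\to0$. By the parallelogram law and (2.3), the mean of their two weighted squared biases is at least

$$\psi_n\Big\{h^2s^{-2\alpha}(1-\Lambda(s))^2\int w\zeta^2+o(1)\Big\}.$$

By the choice of $\zeta$ and $h$, the product $h^2\int w\zeta^2$ can be made arbitrarily close to $\Delta\|w\|_\infty$.

For the variance, fix $t\in(0,1)$. Form new perturbations $\eta_j,v_j$ from a function $\zeta$ that equals one near $t$ and is supported in a short interval $Q$. The value $\hat u_n^\lambda(t)$ is a sample mean of some $F(T_i)$, and

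$$\operatorname{Cov}\Big(F(T_1),\frac{\eta_j}{\sqrt\rho\,G}(T_1)\Big)=(\lambda v_j)(t).$$

Under either of the two alternatives, the Cauchy–Schwarz inequality and (4.3) give

$$n\operatorname{Var}\hat u_n^\lambda(t)\ge(1-o(1))\,\frac{\min_QG_0}{d^2}\sum_{\epsilon N\le j\le N/\epsilon}z_j^2(\lambda v_j)(t)^2.$$

The sequence $(\lambda_{nj})_j$ has total variation at most one, so (4.1) gives $\sum_j|(\lambda v_j)(t)-\lambda_{nj}\phi_j(t)|\le c$. Using (2.3), and then letting $\epsilon\downarrow0$ and $Q\downarrow\{t\}$, we obtain

$$\liminf_n\psi_n^{-1}\operatorname{Var}\hat u_n^\lambda(t)\ge\frac{\pi^2}{d^2}G_0(t)\int_0^\infty s^2\Lambda(s)^2\,ds.$$

By Fatou's lemma, the lower limit of the normalized risk is at least

$$\Delta\|w\|_\infty\sup_s\frac{(1-\Lambda(s))^2}{s^{2\alpha}}+\frac{\pi^2}{d^2}\int wG_0\int_0^\infty s^2\Lambda(s)^2\,ds.$$

This is infinite unless the supremum equals $a^{-2\alpha}$ for some $a\in(0,\infty)$. In that case $\Lambda(s)\ge\{1-(s/a)^\alpha\}_+$ almost everywhere, and (2.6) and (2.7) apply. For spectral cutoff, $\Lambda$ is the indicator of $(0,a)$, so $(q-1)\beta$ is replaced by $\pi^2/(3d^2)$.

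Finally, $G$ is a mixture of indicators of intervals $(0,b)$ with $b\le1$. Hence $(r+1)\int t^rG\ge(rp+1)\int t^{rp}G$ for $r\ge0$. We have shown the following.

**Proposition 6.1.** *For every bounded weight and every sequence of monotone filters,*

$$\liminf_n\frac{R(\hat u_n^\lambda,w)}{\psi_n}\ge q\sup_{u\in\mathcal U}\big\{\|w\|_\infty(C-|u|_\alpha^2)\big\}^{1/q}\Big(\beta\int wG\Big)^{1/p}.$$

*For $w=t^r$ with $r\ge0$, the right side is at least $\{(rp+1)/(r+1)\}^{1/p}\,\Gamma(w)$. For spectral cutoff both bounds may be multiplied by $\{(\alpha+3)(2\alpha+3)/(2\alpha^2)\}^{1/p}$.*

*Remark 6.1.* Take $\alpha=2$ and the loss of [3]. With any deterministic cutoff, the asymptotic maximum risk is at least $2.32$ times that of (3.2) in the Bessel case, and at least $2.78$ times in the sine case. In the sine case every monotone filter loses a factor of at least $1.19$.

## 7. Final remarks.

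The results are asymptotic. The block lengths and thresholds were chosen to simplify the proofs, and we have not studied their finite sample performance. The estimator may take negative values. Replacing it by its positive part reduces every loss considered here, so Proposition 4.2 holds for the positive part as well.

Three questions remain. First, the estimator is adaptive within each of the two scales of ellipsoids, but it must be told which basis to use. Second, $G$ vanishes at $t=1$, so $\Gamma(w)$ can be finite for a weight that fails to be in $L^p$ near that endpoint. For such weights we have proved only the lower bound. Third, we have not treated densities of unbounded support.
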